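# A Short Proof of Convergent Privacy for Contractive Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private graph neural networks (GNNs) commonly add Gaussian noise after each round of message passing. Zheng, Li, Li and Wang (NDSS 2026) showed that the privacy cost stays bounded at every depth if the layers are contractive and only the last embedding is released. Their proof follows the shifted interpolation method of Bok, Su and Altschuler. It needs an auxiliary stochastic process, a composition theorem for trade-off functions, and an optimized sequence of interpolation weights.

We prove the same theorem, with the same constant and for the whole trade-off curve, without these three ingredients. The proof is an induction on depth. Each step translates one set in Gaussian space and applies the Neyman–Pearson inequality. We include proofs of that inequality and of the conversions to Rényi and $(\epsilon,\delta)$ privacy.

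## I. Introduction

A GNN computes node embeddings by repeatedly mixing features along the edges of a graph, so its output can reveal those edges. Differential privacy (DP) limits this leakage, usually through Gaussian noise in every layer. If each of $K$ layers has sensitivity $s$ and noise scale $\sigma$, ordinary composition gives Gaussian differential privacy (GDP) with parameter $\sqrt K\,s/\sigma$.

Zheng et al. [1] base their CARIBOU framework on a better bound. If the layers are $\gamma$-Lipschitz with $\gamma<1$ and the intermediate embeddings are hidden, the GDP parameter is at most

$$
\mu=\frac{s}{\sigma}\sqrt{\frac{1-\gamma^K}{1+\gamma^K}\cdot\frac{1+\gamma}{1-\gamma}}. \tag{1}
$$

This is their main result [1, Theorems 2 and 3], adapted from Bok, Su and Altschuler [2].

For scalar linear layers, (1) is a difference of means divided by a standard deviation. For nonlinear layers, the simplest proof we know of is that of [2], which [1] reproduces. It builds a third process between the two executions, tracks its distance from one of them, and compares it with the other by adaptive composition. It then optimizes over the interpolation weights, and the value for linear layers appears only at the end. This suggests a question:

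*Can the formula for linear layers serve directly as an induction hypothesis for all contractive layers?*

We show that it can.

### A. Overview of the Proof

We measure the acceptance probability of a test on the *probit* scale $\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. We also let the two executions start from different points. The induction hypothesis bounds their probit gap by an affine function of the initial distance.

One lemma says that Gaussian noise on the input divides an affine bound of slope $a$ by $\sqrt{1+a^2}$. Its only side condition follows from $\gamma\le1$. Applying it once per layer gives (1).

***Contribution.*** The bound itself is due to [1], [2]. This paper provides:

1. A smoothing lemma for pairs of mechanisms, proved by translating a single set. (Section IV-A)
2. A self-contained proof of (1) and its Rényi and $(\epsilon,\delta)$ consequences, with no restriction on the Lipschitz constant of the first layer. (Sections IV-A and IV-B)

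**Table I. Comparison between proofs of (1).**

| | Shifted interpolation [1], [2] | This paper |
|---|---|---|
| Auxiliary process | Coupled interpolating sequence | None |
| Privacy tools | Gaussian mechanism, post-processing, tensor products, strong composition | Gaussian mechanism (Lemma 1) |
| Inductions | One for distance, one for trade-off functions | One |
| Origin of the constant | Optimization over a sequence of weights | Mean and variance of the linear case |

## II. Preliminary

### A. Perturbed Message Passing

We identify feature matrices with vectors in $\mathbb R^d$, so $\|\cdot\|$ is the Frobenius norm. All maps are Borel. Let $\mathcal K\subseteq\mathbb R^d$ be nonempty, closed and convex. The Euclidean projection $\Pi$ onto $\mathcal K$ is $1$-Lipschitz.

**Definition 1 (Noisy iteration).** Given a starting point $X^{(0)}$, maps $\phi_1,\dots,\phi_K:\mathbb R^d\to\mathbb R^d$ with $K\ge1$, and $\sigma>0$, set

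$$
X^{(k)}=\Pi\big(\phi_k(X^{(k-1)})+\sigma Z_k\big),\qquad k=1,\dots,K,
$$

where the $Z_k$ are independent standard Gaussian vectors. The output is $X^{(K)}$.

A perturbed message-passing GNN is a noisy iteration that starts in $\mathcal K$ and whose maps depend on a graph. It has *sensitivity* at most $\Delta$ if the maps $\phi_k,\phi_k'$ of any two adjacent graphs satisfy $\|\phi_k(x)-\phi'_k(x)\|\le\Delta$ for all $k$ and all $x\in\mathcal K$. The adjacency relation enters only through $\Delta$.

### B. Privacy Accounting

A *test* is a function $f$ with values in $[0,1]$.

**Definition 2 (Trade-off function and GDP [3]).** For random variables $X,X'$, let

$$
T(X,X')(p)=\inf\{1-\mathbb Ef(X') : f\text{ is a test with }\mathbb Ef(X)\le p\}.
$$

The trade-off function of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ is $G_\mu(p)=1-\Phi(\Phi^{-1}(p)+\mu)$. A mechanism is $\mu$-GDP if its outputs on adjacent inputs satisfy $T\ge G_\mu$.

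We work with the *probit gap*

$$
\rho(X,X')=\sup_{0<f<1}\Big[\Phi^{-1}\big(\mathbb Ef(X)\big)-\Phi^{-1}\big(\mathbb Ef(X')\big)\Big].
$$

Replacing $f$ by $1-f$ shows that $\rho$ is symmetric. Every test $f$ is the limit of the tests $\eta+(1-2\eta)f$ as $\eta\downarrow0$. Hence $\rho(X,X')\le\mu$ implies

$$
\mathbb Ef(X)\le\Phi\big(\Phi^{-1}(\mathbb Ef(X'))+\mu\big)\quad\text{for every test }f, \tag{2}
$$

and the same inequality with $X$ and $X'$ exchanged. The latter says that $T(X,X')\ge G_\mu$.

**Definition 3 (RDP [4] and DP).** Let $P,Q$ range over the output laws of a mechanism on adjacent inputs. For $\alpha>1$, the mechanism is $(\alpha,\epsilon)$-Rényi DP (RDP) if $P\ll Q$ and $\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha\le\epsilon$. It is $(\epsilon,\delta)$-DP if $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$.

## III. From Linear to Nonlinear Layers

### A. A Case Study on Linear Layers

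Throughout the paper, with $\gamma^0=1$, write

$$
S_K=\sum_{j=0}^{K-1}\gamma^j,\qquad V_K=\sum_{j=0}^{K-1}\gamma^{2j}.
$$

Take $\mathcal K=\mathbb R$, $\sigma=1$, $\phi_k(x)=\gamma x+s$ and $\phi'_k(x)=\gamma x$. Start the two iterations at $x$ and $y$, where $x\ge y$. Both outputs are Gaussian with variance $V_K$, and their means differ by $\gamma^K(x-y)+sS_K$. Their probit gap is therefore

$$
\frac{\gamma^K(x-y)+sS_K}{\sqrt{V_K}}.
$$

At $x=y$ this equals (1), because for $\gamma<1$,

$$
\frac{S_K^2}{V_K}=\frac{(1-\gamma^K)^2}{(1-\gamma)^2}\cdot\frac{1-\gamma^2}{1-\gamma^{2K}}=\frac{1-\gamma^K}{1+\gamma^K}\cdot\frac{1+\gamma}{1-\gamma}. \tag{3}
$$

Thus (1) cannot be improved, as is known from [2]. The term $\gamma^K(x-y)$ is absent from (1), but keeping it allows the induction to close.

### B. Core Idea

Suppose that the later layers, followed by a test, accept an input $z$ with probability $\Phi(u(z))$. If $\xi$ is an independent standard Gaussian scalar, the noisy input $x+Z$ is accepted with probability

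$$
\mathbb E\,\Phi(u(x+Z))=\Pr[\xi\le u(x+Z)].
$$

All randomness in the later layers has been replaced by one extra coordinate. Changing the input translates this event horizontally, and adding a constant to $u$ translates it vertically. The two changes together form one translation in $\mathbb R^{d+1}$, whose privacy cost is at most its Euclidean length.

## IV. Convergent Privacy Analysis

We first treat general noisy iterations and then specialize to message passing. Appendices A and B contain the proofs.

### A. Gaussian Smoothing and Convergent Privacy

The starting point is the classical Neyman–Pearson inequality for a Gaussian shift.

**Lemma 1 (Gaussian shift).** *Let $W$ be a standard Gaussian vector, and let $f$ be a test with $\mathbb Ef(W)=\Phi(t)$ for some $t\in\mathbb R$. Then $\mathbb Ef(W+w)\le\Phi(t+\|w\|)$ for every vector $w$.*

The next lemma is the main step. A *mechanism* here is a Markov kernel whose randomness is independent of its input.

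**Lemma 2 (Smoothing).** *Let $a,b\ge0$, and let $M,M'$ be mechanisms with*

$$
\rho\big(M(x),M'(y)\big)\le a\|x-y\|+b\qquad\text{for all }x,y\in\mathbb R^d.
$$

*If $Z$ is a standard Gaussian vector and $r\ge\max\{\|x-y\|,\,ab\}$, then*

$$
\rho\big(M(x+Z),M'(y+Z)\big)\le\frac{ar+b}{\sqrt{1+a^2}}.
$$

Induction now shows that linear layers are the worst case.

**Proposition 1.** *Let $\sigma=1$, $0\le\gamma\le1$ and $s\ge0$. Suppose that*

$$
\|\phi_k(x)-\phi'_k(y)\|\le\gamma\|x-y\|+s\qquad(x,y\in\mathcal K,\ 1\le k\le K). \tag{4}
$$

*Then the two noisy iterations, started at any $x,y\in\mathcal K$, satisfy*

$$
\rho\big(X^{(K)},X'^{(K)}\big)\le\frac{\gamma^K\|x-y\|+sS_K}{\sqrt{V_K}}.
$$

Equal starting points give the main theorem.

**Theorem 1 (Convergent privacy; [1, Theorem 2], after [2]).** *Let $0\le\gamma<1$. Consider two noisy iterations with maps $\phi_k$ and $\phi'_k$, the same noise scale $\sigma$, and the same starting point $X^{(0)}$. Suppose that:*

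- *$\|\phi_1(X^{(0)})-\phi'_1(X^{(0)})\|\le s$;*
- *for $k\ge2$, the maps $\phi_k,\phi'_k$ are $\gamma$-Lipschitz on $\mathcal K$, and $\|\phi_k(x)-\phi'_k(x)\|\le s$ for all $x\in\mathcal K$.*

*Then, with $\mu$ as in (1), we have $\rho(X^{(K)},X'^{(K)})\le\mu$, and hence*

$$
T\big(X^{(K)},X'^{(K)}\big)\ge G_\mu .
$$

**Remark 1.** The common starting point may also be random and independent of the noise. The function $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave, since its derivative $e^{-\mu\Phi^{-1}(p)-\mu^2/2}$ is nonincreasing. Jensen's inequality therefore lets us average (2) over $X^{(0)}$.

### B. Privacy of Contractive Message Passing

The following conversions are standard [3], [4]. We prove them to keep the paper self-contained.

**Lemma 3 (Conversions).** *Suppose that the outputs of a mechanism on adjacent inputs have probit gap at most $\mu$. Then, for all $\alpha>1$ and $0<\delta<1$, it is $(\alpha,\alpha\mu^2/2)$-RDP and $\big(\frac{\alpha\mu^2}2+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.*

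**Theorem 2 (Convergent privacy for GNNs; [1, Theorem 3]).** *Consider a $K$-layer perturbed message-passing GNN with noise scale $\sigma$ and sensitivity at most $\Delta$. Suppose that, for every graph, the layers $k\ge2$ are $\gamma$-Lipschitz with $\gamma<1$. For $\alpha>1$, put*

$$
\epsilon_\alpha=\frac{\alpha\Delta^2}{2\sigma^2}\cdot\frac{1-\gamma^K}{1+\gamma^K}\cdot\frac{1+\gamma}{1-\gamma}.
$$

*Then the GNN is $(\alpha,\epsilon_\alpha)$-RDP, and it is $\big(\epsilon_\alpha+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP for every $0<\delta<1$.*

CARIBOU uses the contractive graph layer (CGL)

$$
X\longmapsto C_{\mathsf L}\big(\alpha_1\hat AX+\alpha_2\,\mathsf{Mean}(X)\big)+\beta X^{(0)},
$$

where $0\le C_{\mathsf L}<1$ and $\alpha_1,\alpha_2\ge0$ sum to $1$. Here $A$ is the adjacency matrix of an undirected graph, $D$ is the degree matrix of $A+I$, and $\hat A=D^{-1/2}(A+I)D^{-1/2}$. The operator $\mathsf{Mean}$ replaces every row by the average row.

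**Corollary 1 (CGL layers).** *If $\Delta$ bounds the sensitivity of the CGL, then $K$ perturbed CGL layers are*

$$
\left(\alpha,\ \frac{\alpha\Delta^2}{2\sigma^2}\min\left\{K,\ \frac{1-C_{\mathsf L}^K}{1+C_{\mathsf L}^K}\cdot\frac{1+C_{\mathsf L}}{1-C_{\mathsf L}}\right\}\right)\text{-RDP}.
$$

The budgets of a private encoder and classifier can then be added as in [1, Theorem 6]. Estimating $\Delta$ from node degrees [1, Theorems 4 and 5] is a separate question from convergence, and we neither use nor reprove those estimates.

## V. Related Works

**Privacy amplification by iteration.** Feldman et al. [5] introduced the idea of paying for part of a displacement with the current noise and passing the rest to later steps. The splitting of $x-y$ in our proof of Lemma 2 is an instance of their idea. Balle et al. [6] gave an inductive coupling proof that tracks Lipschitz constants. Convergent bounds for noisy gradient methods appear in [7], [8]. Altschuler and Chewi [9] organized such arguments through a shifted composition rule, and Bravo et al. [10] extended the shift optimization to maps with a modulus of continuity. These results concern Rényi divergences, and the Rényi bounds in Theorem 2 do not by themselves give the trade-off curve in Theorem 1.

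The closest work is that of Bok et al. [2], who established (1) for trade-off functions. Zheng et al. [1] relaxed the condition on the first layer and applied the result to GNNs. The translation in Lemma 2 takes over the role that Gaussian composition [3] plays in their proofs. Shifted interpolation also handles stochastic batches and diameter-dependent bounds, which we do not treat.

**Gaussian isoperimetry and smoothing.** Lipschitz bounds on the probit scale come from the reverse isoperimetric inequality of Bakry and Ledoux [11]. Bakry, Gentil and Ledoux [12, Corollary 2.2] state such a bound for a single diffusion, which is a continuous-time analogue of the case $s=0$ of Proposition 1. The one-step bound is also familiar from randomized smoothing [13]. Representing a function by the region below its probit graph is a device from Gaussian isoperimetry, used by Ehrhard [14] and Bobkov [15]. We apply it to two different mechanisms, with an affine bound whose form is preserved by each contractive layer.

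## VI. Conclusion

The convergent privacy bound for contractive message passing follows from one Gaussian shift inequality per layer. Once the two executions may start at different points, the exact answer for linear layers is a valid induction hypothesis for nonlinear layers. This yields the sharp trade-off curve, together with the Rényi and $(\epsilon,\delta)$ guarantees.

## Appendix

### A. Proof of results in Section IV-A

**Proof of Lemma 1.** Assume $w\ne0$. The likelihood ratio of $W+w$ to $W$ is $\ell(z)=e^{\langle w,z\rangle-\|w\|^2/2}$. The half-space $H=\{z:\langle w,z\rangle\ge-t\|w\|\}$ equals $\{\ell\ge c\}$ for some $c>0$, so $(\mathbf 1_H-f)(\ell-c)\ge0$ everywhere. Evaluate this at $W$ and take expectations. Since $\Pr[W\in H]=\Phi(t)=\mathbb Ef(W)$, the terms containing $c$ cancel. What remains is

$$
\mathbb Ef(W+w)\le\Pr[W+w\in H]=\Phi(t+\|w\|).\qquad\blacksquare
$$

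**Proof of Lemma 2.** Fix a test $0<f<1$, and define the finite Borel functions

$$
u(z)=\Phi^{-1}\big(\mathbb Ef(M(z))\big),\qquad v(z)=\Phi^{-1}\big(\mathbb Ef(M'(z))\big).
$$

Put $m=(ar+b)/(1+a^2)$. The condition $ab\le r$ gives $0\le am\le r$. Since $\|x-y\|\le r$, the vector $h=\frac{am}{r}(x-y)$, taken to be $0$ if $r=0$, satisfies

$$
\|h\|\le am,\qquad\|x-y-h\|\le r-am.
$$

By hypothesis, for every $z$,

$$
u(x+z)-v(y+z+h)\le a(r-am)+b=m. \tag{5}
$$

Let $\xi\sim\mathcal N(0,1)$ be independent of $Z$, and let $B=\{(z,t)\in\mathbb R^{d+1}:t\le v(y+z)\}$. Then

$$
\mathbb Ef(M'(y+Z))=\mathbb E\,\Phi(v(y+Z))=\Pr[(Z,\xi)\in B],
$$

while (5) gives

$$
\mathbb Ef(M(x+Z))=\Pr[\xi\le u(x+Z)]\le\Pr[(Z,\xi)+(h,-m)\in B].
$$

By Lemma 1 applied to $\mathbf 1_B$, the probit of the second expectation exceeds that of the first by at most

$$
\|(h,-m)\|\le m\sqrt{1+a^2}=\frac{ar+b}{\sqrt{1+a^2}}.\qquad\blacksquare
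$$

**Proof of Proposition 1.** We induct on $K$. Put $r=\gamma\|x-y\|+s$, so that $\|\phi_1(x)-\phi_1'(y)\|\le r$ by (4). For $K=1$ the claimed bound is $r$. It follows from Lemma 1 with the test $z\mapsto f(\Pi(\phi'_1(y)+z))$ and the shift $w=\phi_1(x)-\phi'_1(y)$.

Now consider $K+1$ layers. Let $M(z)$ and $M'(z)$ be the outputs of layers $2,\dots,K+1$ of the two iterations, started at $\Pi z$. Since $\Pi$ is $1$-Lipschitz, the induction hypothesis shows that $M,M'$ satisfy the assumption of Lemma 2 with

$$
a=\frac{\gamma^K}{\sqrt{V_K}},\qquad b=\frac{sS_K}{\sqrt{V_K}}.
$$

For $j<K$ we have $\gamma^{K+j}\le\gamma^{2j}$. Summing gives $\gamma^KS_K\le V_K$, so $ab\le s\le r$.

The two final outputs have the laws of $M(\phi_1(x)+Z)$ and $M'(\phi'_1(y)+Z)$. By Lemma 2, their probit gap is at most

$$
\frac{ar+b}{\sqrt{1+a^2}}=\frac{\gamma^Kr+sS_K}{\sqrt{V_K+\gamma^{2K}}}=\frac{\gamma^{K+1}\|x-y\|+sS_{K+1}}{\sqrt{V_{K+1}}}.\qquad\blacksquare
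$$

**Proof of Theorem 1.** Replace $\phi_1$ and $\phi'_1$ by the constant maps with values $\phi_1(X^{(0)})$ and $\phi'_1(X^{(0)})$. The outputs are unchanged, and both iterations may now start at any common point of $\mathcal K$. Condition (4) holds for $k=1$ by assumption, and for $k\ge2$ by the triangle inequality.

Rescaling the state space by $1/\sigma$ makes the noise standard, preserves $\gamma$ and $\rho$, and replaces $s$ by $s/\sigma$. Proposition 1 with $x=y$, together with (3), gives

$$
\rho\big(X^{(K)},X'^{(K)}\big)\le\frac{sS_K}{\sigma\sqrt{V_K}}=\mu.
$$

The trade-off bound follows from (2) and the symmetry of $\rho$. $\blacksquare$

### B. Proof of results in Section IV-B

**Proof of Lemma 3.** Let $P,Q$ be the two output laws. By (2), $P\ll Q$. Put $L=dP/dQ$ and $L_0=e^{\mu\xi-\mu^2/2}$, where $\xi\sim\mathcal N(0,1)$. For $c>0$, let $t=\Phi^{-1}(Q(L>c))\in[-\infty,\infty]$. Then (2) gives

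$$
\begin{aligned}
\mathbb E_Q(L-c)_+&=P(L>c)-c\,Q(L>c)\le\Phi(t+\mu)-c\,\Phi(t)\\
&=\mathbb E\big[(L_0-c)\mathbf 1_{\{\xi\ge-t\}}\big]\le\mathbb E(L_0-c)_+ .
\end{aligned}
$$

For $z\ge0$ we have $z^\alpha=\alpha(\alpha-1)\int_0^\infty(z-c)_+\,c^{\alpha-2}\,dc$. Integrating the last inequality against this weight yields

$$
\mathbb E_QL^\alpha\le\mathbb EL_0^\alpha=e^{\alpha(\alpha-1)\mu^2/2},
$$

which is the RDP bound. For $\epsilon=\frac{\alpha\mu^2}{2}+\frac{\log(1/\delta)}{\alpha-1}$ and any event $A$, Markov's inequality for $L^{\alpha-1}$ under $P$ gives

$$
P(A)-e^\epsilon Q(A)\le P(L>e^\epsilon)\le e^{-(\alpha-1)\epsilon}\,\mathbb E_QL^\alpha\le\delta.\qquad\blacksquare
$$

**Proof of Theorem 2.** The executions on two adjacent graphs satisfy the assumptions of Theorem 1 with $s=\Delta$. Apply Lemma 3. $\blacksquare$

**Proof of Corollary 1.** The matrix $\hat A$ is symmetric and similar to the stochastic matrix $D^{-1}(A+I)$, so its operator norm is at most $1$. The map $\mathsf{Mean}$ is an orthogonal projection, and $\beta X^{(0)}$ is a fixed additive term. Hence the CGL is $C_{\mathsf L}$-Lipschitz, and Theorem 2 applies with $\gamma=C_{\mathsf L}$. Finally, $S_K^2\le KV_K$ by Cauchy–Schwarz, so by (3) the minimum in the statement always equals its second entry. $\blacksquare$
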